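# Nearly optimal tolerant testing for linear-invariant classes of sparse Boolean functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Boolean functions on $\mathbb F_2^n$ that are accessed through queries. The problem is to estimate, within $\epsilon$, the smallest classification error that a *Boolean* function with at most $s$ nonzero Fourier coefficients achieves against an arbitrary target. This is tolerant testing of Fourier sparsity in Hamming distance. We show that $\tilde O(s/\epsilon^2)$ non-adaptive queries suffice, for every $n$ and however far the target is from being sparse. The same queries give the error of every subclass that is invariant under linear changes of variables. Conversely, $\Omega(s/\epsilon^2)$ adaptive queries are needed for one such subclass. For the whole class, $s^{1-o(1)}/\epsilon^2$ queries are needed once $\epsilon$ is below a threshold $s^{-o(1)}$.

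## 1 Introduction

Let $f:\mathbb F_2^n\to\{-1,1\}$ be an unknown function, with Fourier expansion
$$f=\sum_{\alpha\in\mathbb F_2^n}\hat f(\alpha)\chi_\alpha,\qquad \chi_\alpha(x)=(-1)^{\alpha\cdot x}.$$
A learner may query $f$ at points of its choice. The dimension $n$ can be far larger than the number of queries.

Write $\mathcal B_s$ for the class of Boolean functions with at most $s$ nonzero coefficients, called $s$-sparse. It contains juntas and shallow decision trees, as well as their versions that read parities instead of variables. It is a basic class in learning theory, and can be learned with $\mathrm{poly}(n,s)$ queries [10]. The dependence on $n$ cannot be avoided, even for a single parity.

Before paying for learning, one would like to know how well a class $\mathcal C\subseteq\mathcal B_s$ can fit the target. This is measured by
$$\mathrm{dist}(f,\mathcal C)=\min_{g\in\mathcal C}\ \mathbb P_x\big(f(x)\ne g(x)\big),\tag{1.1}$$
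with $x$ uniform. It is the benchmark of agnostic learning, and the quantity to compare when choosing $s$ or choosing between classes. Estimating it is equivalent, up to logarithmic factors, to tolerant testing [12], where one distinguishes distance at most $\epsilon_1$ from distance at least $\epsilon_1+\epsilon$.

How many queries does it take to estimate (1.1), with no assumption on $f$ and no dependence on $n$? Can one set of queries serve many classes? This paper addresses both questions.

## 2 Literature review

Most earlier work treats the case $\epsilon_1=0$. Gopalan, O'Donnell, Servedio, Shpilka and Wimmer [6] test membership in $\mathcal B_s$ with $\tilde O(s^{14})$ queries for fixed $\epsilon$. They also prove a lower bound $\Omega(\sqrt s)$ and test subclasses by implicit learning. Ghosh, Maitra and Roy [4] lower the upper bound to $\tilde O(s^4)$. They also report a lower bound $\Omega(s)$, on which nothing below relies.

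Yaroslavtsev and Zhou [18] and Ghosh and Roy [5] estimate a different quantity with a number of queries nearly linear in $s$: the $\ell_2$ distance to *real-valued* $s$-sparse functions. That distance depends only on the moduli $|\hat f(\alpha)|$, and it does not determine (1.1). For an example, put $y_i=(-1)^{x_i}$ and draw the values of $f_\pm$ independently, with means
$$\mu_\pm=(y_1+y_2+y_3\pm y_1y_2y_3)/4.$$
For fixed $s\ge4$ and $n\to\infty$, the two functions have the same $\ell_2$ distance to sparsity. But $2\mu_-$ is the majority function, while $\mathbb E|\mu_+|=1/4$. Their distances to $\mathcal B_s$ therefore tend to $1/4$ and $3/8$. The quantity (1.1) depends on the signs of the coefficients and on the linear relations between frequencies.

Two lines of work do concern (1.1). Hatami and Lovett [8] show that the distance to any testable affine-invariant property can be read off a random subspace of bounded dimension. Their proof uses higher order Fourier analysis and gives no polynomial bound. Wimmer and Yoshida [17] obtain polynomial bounds for testing linear isomorphism to a function of small spectral norm $A$, and for related properties. Datta, Ghosh, Kayal, Paraashar and Roy [2] improve the tolerant isomorphism tester to $\tilde O(A^4/\epsilon^4)$ queries. This is $\tilde O(s^2/\epsilon^4)$ for the isomorphism class of one $s$-sparse function.

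| Class $\mathcal C$ | Earlier upper bound | Upper bound here | Lower bound here |
|---|---|---|---|
| $\mathcal B_s$ | $\tilde O(s^4)$ for $\epsilon_1=0$ and fixed $\epsilon$ | $\tilde O(s/\epsilon^2)$ | $s^{1-o(1)}/\epsilon^2$ for $\epsilon\le 2^{-C\sqrt{\log s}}$ |
| Linear-invariant subclass of $\mathcal B_s$ | $\tilde O(s^2/\epsilon^4)$ for one isomorphism class | $\tilde O(s/\epsilon^2)$ for all subclasses at once | $\Omega(s/\epsilon^2)$ for some subclass |

*Table 1: Number of queries for estimating (1.1). The notation $\tilde O$ hides powers of $\log(s/\epsilon)$.*

Our results are summarized in Table 1. The estimator restricts $f$ to a random subspace and minimizes the empirical error there. This plan appears in [8], and Haviv and Regev [9] combine restriction with learning to test Booleanity of sparse functions. Our contribution is to show that dimension $\tilde O(\sqrt s)$ preserves all the distances at once, and that only $2^{\tilde O(s)}$ hypotheses exist in that dimension. The lower bound for $\mathcal B_s$ comes from a lattice construction. The proofs are collected in the supplementary material.

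## 3 Setting

Logarithms are in base 2 unless written $\ln$. We take $s\ge2$ and $0<\epsilon\le1/2$. Put $\langle f,g\rangle=\mathbb E_x f(x)g(x)$ and $\mathrm{cor}(f,\mathcal C)=\max_{g\in\mathcal C}\langle f,g\rangle$, so that
$$\mathrm{dist}(f,\mathcal C)=\big(1-\mathrm{cor}(f,\mathcal C)\big)/2.$$

### 3.1 Assumptions on the class

The *Fourier dimension* of $g$ is the dimension of the span of $\mathrm{supp}\,\hat g$. Its *spectral norm* is $\sum_\alpha|\hat g(\alpha)|$.

**Assumption 3.1.** $\mathcal C$ is a nonempty set of Boolean functions on $\mathbb F_2^n$, and it is *linear-invariant*: $g\circ T\in\mathcal C$ for all $g\in\mathcal C$ and all invertible linear $T$.

**Assumption 3.2.** There are an integer $d\ge1$ and a real $A\ge1$ such that every $g\in\mathcal C$ has Fourier dimension at most $d$ and spectral norm at most $A$.

Let $d_s$ be the largest Fourier dimension of an $s$-sparse Boolean function in any number of variables. Sanyal [14] proved that
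$$d_s=O(\sqrt s\,\log s).\tag{3.1}$$
By Parseval and Cauchy–Schwarz, $\mathcal B_s$ satisfies both assumptions with $d=d_s$ and $A=\sqrt s$.

### 3.2 The reduced class

**Definition 3.1.** For $m\le n$, let $\mathcal C^{(m)}$ be the set of $h:\mathbb F_2^m\to\{-1,1\}$ such that $h\circ P\in\mathcal C$ for a surjective linear map $P:\mathbb F_2^n\to\mathbb F_2^m$.

By Assumption 3.1, the choice of $P$ does not matter. For any linear map $P$ we have
$$\chi_\beta\circ P=\chi_{P^\top\beta}.\tag{3.2}$$
Hence, for surjective $P$, the functions $h$ and $h\circ P$ have the same sparsity, Fourier dimension and spectral norm.

### 3.3 Distance estimators

**Definition 3.2.** An *$\epsilon$-estimator* for $\mathcal C$ is a randomized query algorithm that, for every Boolean $f$, returns a number within $\epsilon$ of $\mathrm{dist}(f,\mathcal C)$ with probability at least $2/3$. It is *non-adaptive* if it chooses all its queries in advance.

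## 4 Reduction of the dimension

We first show that a random subspace preserves distances of every size. Set
$$\theta=\frac{\epsilon^2}{40A^2},\qquad m_0=\big\lceil(3d+4)\log(1/\theta)\big\rceil=O\big(d\log(A/\epsilon)\big).\tag{4.1}$$

**Theorem 4.1.** *Let $f$ be Boolean, $m=m_0$ and $n\ge m+7$. Let $\varphi:\mathbb F_2^m\to\mathbb F_2^n$ be a uniformly random linear map. With probability at least $0.95$, every class $\mathcal C$ satisfying Assumptions 3.1 and 3.2 with parameters $d,A$ obeys*
$$\big|\mathrm{dist}(f\circ\varphi,\mathcal C^{(m)})-\mathrm{dist}(f,\mathcal C)\big|\le\epsilon/2.$$

The proof is in Appendix A. Restriction hashes the frequencies, as in [6]. Avoiding collisions between large frequencies is not enough for our argument, because a hypothesis on the subspace could profit from a linear relation that the hashing has created. We therefore preserve all relations of length at most $d+1$.

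For $\mathcal B_s$ we get $m=\tilde O(\sqrt s)$. Listing the frequencies of a hypothesis takes $sm$ bits, which would lead to about $s^{3/2}$ queries. The next theorem, proved in Appendix B, gives a shorter description.

**Theorem 4.2.** *There are at most $s\,(2s^4)^s\,2^{m d_s}$ Boolean $s$-sparse functions on $\mathbb F_2^m$.*

## 5 Tolerant testers for linear-invariant classes

### 5.1 Presentation of the estimator

**Construction of the estimator.** The procedure takes a class $\mathcal C$ and returns an estimate for each of its linear-invariant subclasses.

> **Algorithm 1**
>
> **Parameters:** $\epsilon$, $\mathcal C$, $d$, $A$.
>
> 1. If $n\ge m_0+7$, set $m=m_0$ and draw a uniformly random linear map $\varphi:\mathbb F_2^m\to\mathbb F_2^n$. Otherwise set $m=n$ and let $\varphi$ be the identity.
> 2. Set $q=\lceil2\epsilon^{-2}\ln(40|\mathcal C^{(m)}|)\rceil$. Draw $t_1,\dots,t_q$ independently and uniformly from $\mathbb F_2^m$, and query $f$ at each $\varphi(t_i)$.
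> 3. For a nonempty linear-invariant $\mathcal D\subseteq\mathcal C$, **return**
> $$\hat e(\mathcal D)=\min_{h\in\mathcal D^{(m)}}\frac1q\sum_{i\le q}\mathbf 1\{h(t_i)\ne f(\varphi(t_i))\}.$$

**Main result.**

**Theorem 5.1.** *Let $\mathcal C$ satisfy Assumptions 3.1 and 3.2, and let $f$ be any Boolean function. With probability at least $0.9$,*
$$|\hat e(\mathcal D)-\mathrm{dist}(f,\mathcal D)|\le\epsilon$$
*for all nonempty linear-invariant $\mathcal D\subseteq\mathcal C$ simultaneously. The queries are non-adaptive, and their number is bounded as follows.*

*(i) If $\mathcal C=\mathcal B_s$, then $q=O\big(s\log^2 s\cdot\log(s/\epsilon)/\epsilon^2\big)$.*

*(ii) If $\mathcal C$ is a union of $\nu$ linear isomorphism classes, then $q=O\big((\log\nu+d^2\log(A/\epsilon))/\epsilon^2\big)$.*

The proof is in Appendix C. In particular, one run estimates the whole curve $s'\mapsto\mathrm{dist}(f,\mathcal B_{s'})$ for $s'\le s$. The subclass may be chosen after the answers have been seen.

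**Comparison with earlier results.** For fixed $\epsilon$, part (i) solves the tolerant problem with fewer queries than [4] uses for $\epsilon_1=0$. For one $s$-sparse isomorphism class, it improves the bound of [2] quadratically in both $s$ and $1/\epsilon$.

Part (ii) with $\nu=1$ tests isomorphism to any function of Fourier dimension $d$ with $O(d^3)$ queries for fixed $\epsilon$, since one can take $A=2^{d/2}$. Bounds that are polynomial in the spectral norm can be exponential in $d$. Part (ii) also covers parity decision trees with $t$ leaves, for which $d=A=t$ and $\nu\le2^{O(t^2)}$. It gives $O(t^2\log(t/\epsilon)/\epsilon^2)$ queries.

### 5.2 Lower bounds

The first lower bound shows that Theorem 5.1(i) is optimal up to its logarithmic factors, even if only one subclass is of interest.

**Theorem 5.2.** *There is an absolute $c>0$ such that the following holds for all large $s$, all $\epsilon\le1/32$, and all $n$ large enough in terms of $s$ and $\epsilon$. For some linear-invariant $\mathcal C\subseteq\mathcal B_s$, every $\epsilon$-estimator, adaptive or not, needs at least $cs/\epsilon^2$ queries.*

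The second concerns $\mathcal B_s$ itself.

**Theorem 5.3.** *There is an absolute $C>0$ such that the following holds for all large $s$, all $\epsilon\le2^{-C\sqrt{\log s}}$, and all $n$ large enough in terms of $s$ and $\epsilon$. Every $\epsilon$-estimator for $\mathcal B_s$, adaptive or not, needs at least*
$$2^{-C\sqrt{\log s}}\cdot s/\epsilon^2$$
*queries.*

The proofs are in Appendices D and E.

**Discussion.** For $\epsilon=s^{-a}$ with any fixed $a>0$, the query complexity for $\mathcal B_s$ is therefore $(s/\epsilon^2)^{1+o(1)}$. Moreover, no estimator uses $s^{1-c}\,\mathrm{poly}(1/\epsilon)$ queries for a fixed $c>0$.

The difficulty in Theorem 5.3 is to build Boolean functions with many coefficients exactly equal to zero, while hiding this from the learner. We start from integer vectors whose normalized Hadamard transform is integral, and from others whose transform is half-integral. Only the first kind can have zeros in the transform. We show that, under Gaussian weights, any half of the coordinates has the same law in the two cases up to a constant factor.

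**Conclusion.** The best error achievable by sparse Boolean functions, or by any linear-invariant class of them, can be estimated with $\tilde O(s/\epsilon^2)$ queries, and this rate is nearly optimal. Two limitations remain. Algorithm 1 minimizes by exhaustive search, so we make no claim of polynomial running time. For $\mathcal B_s$ itself, our lower bound does not cover constant $\epsilon$.

---

# Supplementary material

## A Proof for Theorem 4.1

Put $\pi=\varphi^\top$, $F=f\circ\varphi$ and $\eta=\epsilon/(2A)$. Then $\theta=\eta^2/10\le1/160$ and $2^{-m}\le\theta^{3d+4}\le\theta^7$. Define
$$\Gamma=\{\alpha:|\hat f(\alpha)|\ge\theta\},\qquad w=f-\sum_{\alpha\in\Gamma}\hat f(\alpha)\chi_\alpha.$$
Parseval's identity gives $|\Gamma|\le\theta^{-2}$, $\|w\|_\infty\le2/\theta$ and $\sum_\alpha\hat w(\alpha)^4\le\theta^2$.

**Step 1: A good event.** Consider the following events, none of which involves $\mathcal C$.

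- (E1) $\varphi$ is injective, so that $\pi$ is surjective.
- (E2) No nonzero sum of at most $d+1$ elements of $\Gamma$ lies in $\ker\pi$.
- (E3) Every Fourier coefficient of $w\circ\varphi$ has modulus at most $\eta$.

Event (E1) fails with probability at most $2^{m-n}\le2^{-7}$.

There are at most $(|\Gamma|+1)^{d+1}\le\theta^{-3(d+1)}$ sums in (E2), and each nonzero vector lies in $\ker\pi$ with probability $2^{-m}$. So (E2) fails with probability at most $\theta$.

For (E3), write
$$\sum_\beta\widehat{w\circ\varphi}(\beta)^4=\mathbb E_{t_1,t_2,t_3}\,w(\varphi t_1)\,w(\varphi t_2)\,w(\varphi t_3)\,w(\varphi t_1+\varphi t_2+\varphi t_3).$$
If $t_1,t_2,t_3$ are linearly independent, their images are independent and uniform, and the product has mean $\sum_\alpha\hat w(\alpha)^4$ over $\varphi$. They are dependent with probability at most $7\cdot2^{-m}$. By Markov's inequality, (E3) fails with probability at most
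$$\frac{\theta^2+7\cdot2^{-m}(2/\theta)^4}{\eta^4}\le0.01+2\theta.$$
The three failure probabilities add up to less than $0.05$. From now on, assume that all three events hold.

**Step 2: Matched frequencies.** By (E2), $\pi$ is injective on $\Gamma$. It also maps any linearly independent family of at most $d+1$ elements of $\Gamma$ to an independent family.

Call $(\alpha,\beta)\in\mathbb F_2^n\times\mathbb F_2^m$ *matched* if one of the following holds:

- $\alpha\in\Gamma$ and $\beta=\pi\alpha$;
- $\alpha\notin\Gamma$ and $\beta\notin\pi(\Gamma)$.

In the first case, (3.2) gives $\hat F(\beta)=\hat f(\alpha)+\widehat{w\circ\varphi}(\beta)$. In the second, $\hat F(\beta)=\widehat{w\circ\varphi}(\beta)$ and $|\hat f(\alpha)|<\theta$. In both cases $|\hat F(\beta)-\hat f(\alpha)|\le\eta+\theta\le\epsilon/A$.

Now suppose that $\sigma:\mathbb F_2^m\to\mathbb F_2^n$ is linear and injective, that $h\in\mathcal C^{(m)}$, and that $(\sigma\beta,\beta)$ is matched for all $\beta\in\mathrm{supp}\,\hat h$. Then $g=h\circ\sigma^\top=\sum_\beta\hat h(\beta)\chi_{\sigma\beta}$ belongs to $\mathcal C$, and
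$$|\langle F,h\rangle-\langle f,g\rangle|\le\sum_\beta|\hat h(\beta)|\,|\hat F(\beta)-\hat f(\sigma\beta)|\le\epsilon.\tag{A.1}$$
It remains to show that every $h\in\mathcal C^{(m)}$ and every $g\in\mathcal C$ occurs in such a pair.

**Step 3: From $h$ to $g$.** Let $h\in\mathcal C^{(m)}$, and let $U$ be the span of $\mathrm{supp}\,\hat h$, so that $\dim U\le d$. Put $\Gamma_U=\{\alpha\in\Gamma:\pi\alpha\in U\}$.

The set $\Gamma_U$ cannot contain $d+1$ independent elements, since their images would be independent in $U$. So its span has a basis consisting of at most $d$ elements of $\Gamma$, and $\pi$ is injective on this span.

Extend this span to a complement $V$ of $\ker\pi$, and put $\sigma=(\pi|_V)^{-1}$, which is defined on all of $\mathbb F_2^m$ by (E1). Let $\beta\in U$. If $\beta=\pi\alpha$ with $\alpha\in\Gamma$, then $\alpha\in V$ and $\sigma\beta=\alpha$. If $\beta\notin\pi(\Gamma)$, then $\sigma\beta\notin\Gamma$, because $\pi\sigma\beta=\beta$. In both cases $(\sigma\beta,\beta)$ is matched.

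**Step 4: From $g$ to $h$.** Let $g\in\mathcal C$. Let $W$ be the span of $\mathrm{supp}\,\hat g$, and $W_0$ the span of $\Gamma\cap W$. Each element of $W_0$ is a sum of at most $d$ elements of $\Gamma$. So (E2) shows that $\pi$ is injective on $W_0$, and that $\pi\alpha\notin\pi(\Gamma)$ for $\alpha\in W_0\setminus\Gamma$.

Extend $\pi|_{W_0}$ uniformly at random to a linear map $\tau:W\to\mathbb F_2^m$. For $\alpha\in W\setminus W_0$, the image $\tau\alpha$ is uniform. Since $2^d(|\Gamma|+1)<2^m$, some extension satisfies $\tau\alpha\notin\pi(\Gamma)\cup\{0\}$ for all such $\alpha$. This $\tau$ is injective, and $(\alpha,\tau\alpha)$ is matched for every $\alpha\in W$.

Extend $\tau^{-1}$ to an injective linear map $\sigma:\mathbb F_2^m\to\mathbb F_2^n$, and put $h=\sum_{\alpha\in W}\hat g(\alpha)\chi_{\tau\alpha}$. Then $h\circ\sigma^\top=g$. As $\sigma^\top$ is surjective, $h$ is Boolean and lies in $\mathcal C^{(m)}$.

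**Conclusion.** Steps 3 and 4, together with (A.1), give $|\mathrm{cor}(F,\mathcal C^{(m)})-\mathrm{cor}(f,\mathcal C)|\le\epsilon$. The distances therefore differ by at most $\epsilon/2$. ∎

## B Proof for Theorem 4.2

We keep only the four-term relations between frequencies. This is the universal ambient group construction of additive combinatorics [16], adapted to $\mathbb F_2$.

**Step 1: A universal model.** Let $h=\sum_{i\le r}c_i\chi_{\beta_i}$ be Boolean, with $r\le s$, distinct $\beta_i$ and nonzero $c_i$. Define the subspace
$$\Omega=\{z\in\mathbb F_2^r:\ z_i+z_j=z_k+z_l\ \text{ whenever }\ \beta_i+\beta_j=\beta_k+\beta_l\},$$
and put $G(z)=\sum_ic_i(-1)^{z_i}$ for $z\in\Omega$. Then
$$G(z)^2=\sum_{\beta}\ \sum_{(i,j):\,\beta_i+\beta_j=\beta}c_ic_j(-1)^{z_i+z_j}.$$
By definition of $\Omega$, the sign is constant within each inner sum. It equals $+1$ when $\beta=0$, since then $i=j$. Without the sign, the inner sum is $\widehat{h^2}(\beta)=\mathbf 1\{\beta=0\}$. Hence $G^2=1$, so $G$ is a Boolean function on the vector space $\Omega$.

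The linear map $\lambda(t)=(\beta_i\cdot t)_{i\le r}$ takes values in $\Omega$, and $h=G\circ\lambda$. The coordinate functionals $z_i$ are distinct on $\Omega$, because their compositions with $\lambda$ are distinct. They also span the dual of $\Omega$. So $G$ has sparsity $r$ and Fourier dimension $\dim\Omega$, which gives $\dim\Omega\le d_s$.

**Step 2: Counting.** The function $h$ is determined by $(r,\Omega,G,\lambda)$.

- There are at most $s$ choices of $r$.
- The space $\Omega$ is cut out by $r$ equations, some possibly trivial, each given by four indices. This leaves at most $s^{4s}$ choices.
- Given $\Omega$, the function $G$ lies in a fixed real space of dimension $r$. It is thus determined by its values at $r$ fixed points, which leaves at most $2^s$ choices.
- There are at most $2^{md_s}$ linear maps from $\mathbb F_2^m$ to $\Omega$.

Multiplying these bounds proves the theorem. ∎

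## C Proof for Theorem 5.1

Condition on $\varphi$. By Hoeffding's inequality, the empirical error of a fixed $h$ differs from its distance to $f\circ\varphi$ by more than $\epsilon/2$ with probability at most $2e^{-q\epsilon^2/2}$. A union bound over $\mathcal C^{(m)}$ shows that, with probability at least $0.95$,
$$|\hat e(\mathcal D)-\mathrm{dist}(f\circ\varphi,\mathcal D^{(m)})|\le\epsilon/2\quad\text{for all }\mathcal D.$$
If $\varphi$ is the identity, this proves the accuracy claim. Otherwise, combine it with Theorem 4.1.

In both cases $m\le m_0+6$. For (i), Theorem 4.2 and (3.1) give
$$\log|\mathcal B_s^{(m)}|=O\big(s\log s+d_s^2\log(s/\epsilon)\big)=O\big(s\log^2s\cdot\log(s/\epsilon)\big).$$
For (ii), each isomorphism class has a representative $G\circ P$, with $G$ defined on $\mathbb F_2^d$ and $P$ linear. The corresponding members of $\mathcal C^{(m)}$ have the form $G\circ\lambda$ with $\lambda:\mathbb F_2^m\to\mathbb F_2^d$ linear. So $|\mathcal C^{(m)}|\le\nu2^{md}$. ∎

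## D Proof for Theorem 5.2

### D.1 A related decision problem

Both lower bounds gain their factor $\epsilon^{-2}$ by adding noise to a decision problem. The proof below simulates noisy queries through a maximal coupling. See [1] for a general study of noisy query algorithms.

Consider Boolean functions $F_\xi$ on $\mathbb F_2^n$, indexed by $\xi\in\{-1,1\}^L$. Assume that for each $x$, the map $\xi\mapsto F_\xi(x)$ is either constant or a coordinate of $\xi$.

**Lemma D.1.** *Let $\mathcal C\subseteq\mathcal B_s$, $0<\gamma\le1$, $\epsilon\le\gamma/16$ and $0<r\le L$. Suppose that $\mathrm{dist}(\cdot,\mathcal C)$ can be estimated within $\epsilon$, with failure probability at most $\delta$, using*
$$q\le2^{-13}\gamma^2r^3/(L^2\epsilon^2)$$
*queries. Put $\delta'=\delta+e^{-r/12}+2^{n+1}\exp(-2^{n-1}\epsilon^2/s)$. Then some randomized algorithm reads at most $r$ coordinates of $\xi$ and*

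- *accepts with probability at least $1-\delta'$ if $F_\xi\in\mathcal C$;*
- *accepts with probability at most $\delta'$ if $\mathrm{cor}(F_\xi,\mathcal C)\le1-\gamma$.*

*Proof.* Let $\rho=8\epsilon/\gamma\le1/2$. Draw the values $f(x)\in\{-1,1\}$ independently, with means $\rho F_\xi(x)$. By Hoeffding's inequality, all coefficients of $f-\rho F_\xi$ have modulus at most $\epsilon/\sqrt s$, except with probability bounded by the last term of $\delta'$. In that case
$$|\mathrm{cor}(f,\mathcal C)-\rho\,\mathrm{cor}(F_\xi,\mathcal C)|\le\epsilon.$$
Thus $\mathrm{dist}(f,\mathcal C)-(1-\rho)/2$ is at most $\epsilon/2$ in the first situation of the lemma, and at least $7\epsilon/2$ in the second. Run the estimator on $f$, and accept if its output is at most $(1-\rho)/2+2\epsilon$.

It remains to simulate the queries. A query to a new point either has a known law, or is a fresh sample with mean $\rho\xi_i$ for a known $i$. Put $T=\lfloor(r/(8\rho L))^2\rfloor$, and let $\mu_\pm$ be the law of $T$ independent samples with mean $\pm\rho$. The relative entropy per sample is $\rho\ln\frac{1+\rho}{1-\rho}\le4\rho^2$. By Pinsker's inequality, the total variation distance $\Delta$ between $\mu_+$ and $\mu_-$ satisfies
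$$\Delta\le2\rho\sqrt T\le r/(4L).$$
Write $\mu_\pm=(1-\Delta)\mu+\Delta\mu'_\pm$, where $\mu$ and $\mu'_\pm$ are probability measures.

For each $i$, toss a coin with probability $\Delta$ of heads. If there are more than $r/2$ heads, reject at once. By Chernoff's bound, this has probability at most $e^{-r/12}$.

Otherwise, prepare the first $T$ samples for each index $i$. On tails, draw them from $\mu$. On heads, read $\xi_i$ and draw them from $\mu'_{\xi_i}$. If the estimator requests more than $T$ samples for $i$, read $\xi_i$ and generate the further samples directly. This happens for at most $q/(T+1)\le r/2$ indices. At most $r$ coordinates are read, and the simulation is exact apart from the early rejection. ∎

### D.2 The hard subclass

Let $N=2^k$ with $s/2<N\le s$. We use the standard fact that a code with large dual distance looks uniform to few queries. By the Gilbert–Varshamov bound, for an absolute $c_0>0$ and large $N$, there is a binary linear code of length $N$ with at most $2^{N/20}$ words and dual distance greater than $r=\lfloor c_0N\rfloor$.

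View the codewords as a set $\mathcal R$ of Boolean functions on $\mathbb F_2^k$. Any $r$ values of a uniform element of $\mathcal R$ are independent and uniform. Put
$$\mathcal C=\{G\circ\lambda:\ G\in\mathcal R,\ \lambda:\mathbb F_2^n\to\mathbb F_2^k\text{ linear}\}.$$
This class is linear-invariant and contained in $\mathcal B_s$.

Let $F_\xi$ be the function of the first $k$ variables with truth table $\xi\in\{-1,1\}^N$. If $\xi\in\mathcal R$, then $F_\xi\in\mathcal C$.

Now let $\xi$ be uniform on $\{-1,1\}^N$. Fixing the last $n-k$ variables in a member of $\mathcal C$ leaves a function $G\circ a$, with $a$ an affine map of $\mathbb F_2^k$. There are at most $2^{N/20+k^2+k}$ such functions. Each has correlation above $1/2$ with $\xi$ with probability at most $e^{-N/8}$. So $\mathrm{cor}(F_\xi,\mathcal C)\le1/2$ with probability $1-o(1)$.

An algorithm that reads at most $r$ coordinates accepts with the same probability under these two laws of $\xi$. Apply Lemma D.1 with $L=N$, $\gamma=1/2$ and $\delta=1/3$. For large $s$ and $n$ we have $\delta'\le0.4$, so the conclusion of the lemma is impossible. Hence
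$$q>2^{-15}r^3/(N^2\epsilon^2)=\Omega(s/\epsilon^2).\qquad∎$$

## E Proof for Theorem 5.3

**Step 0: Facts on lattices.** The determinant and the dual $\mathcal L^*$ of a lattice $\mathcal L$ are taken inside its real span, and $\det\{0\}=1$. A sublattice is *primitive* if it contains every lattice point in its span. For $M>0$, let $\omega(S)=\sum_{u\in S}e^{-\pi\|u\|^2/M^2}$. We use four known facts.

- **(F1)** [7, 15] For primitive sublattices $\mathcal L_1,\mathcal L_2$ of a lattice, the ranks of $\mathcal L_1\cap\mathcal L_2$ and $\mathcal L_1+\mathcal L_2$ have the same sum as the ranks of $\mathcal L_1$ and $\mathcal L_2$. Moreover,
$$\det(\mathcal L_1\cap\mathcal L_2)\det(\mathcal L_1+\mathcal L_2)\le\det\mathcal L_1\det\mathcal L_2.$$
- **(F2)** (Duality.) If $\mathcal K\subseteq\mathcal L^*$ is a sublattice of rank $j$, then $\mathcal L\cap\mathcal K^\perp$ has rank $\mathrm{rank}(\mathcal L)-j$, and $\det\mathcal K\ge\det(\mathcal L\cap\mathcal K^\perp)/\det\mathcal L$.
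- **(F3)** (Poisson summation.) For $v$ in the span of $\mathcal L$,
$$\omega(\mathcal L+v)=\frac{M^{\mathrm{rank}\,\mathcal L}}{\det\mathcal L}\sum_{y\in\mathcal L^*}e^{-\pi M^2\|y\|^2}\cos(2\pi\,y\cdot v).$$
In particular, $\omega(\mathcal L+v)\le\omega(\mathcal L)$.
- **(F4)** (Reverse Minkowski theorem [13].) If $\mathcal K$ has rank $j\ge1$ and all its sublattices have determinant at least $1$, then $\sum_{y\in\mathcal K}e^{-\pi t^2\|y\|^2}\le3/2$ for all $t\ge10(\log j+2)$.

**Step 1: Two distributions.** Let $k$ be a large even integer, to be fixed in Step 5. Asymptotic notation refers to $k\to\infty$. Put
$$N=2^k,\qquad D=2^{\sqrt k/2},\qquad M=10(k+2)D.$$
Index the coordinates of $\mathbb R^N$ by $\mathbb F_2^k$. The matrix $H=N^{-1/2}(\chi_\alpha(x))_{\alpha,x}$ is an orthogonal involution. Define
$$\Lambda_0=\{u\in\mathbb Z^N:Hu\in\mathbb Z^N\},\qquad\Lambda_1=\{u\in\mathbb Z^N:Hu\in(\mathbb Z+\tfrac12)^N\}.$$
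The lattice $\Lambda_0$ is a relative of the Barnes–Wall lattice. The integer vector $\frac{\sqrt N}2e_x$ has a transform with entries $\pm\frac12$, so
$$\Lambda_1=\Lambda_0+\tfrac{\sqrt N}2\,e_x\qquad\text{for every }x\in\mathbb F_2^k.\tag{E.1}$$
Let $\mathbb P_i$ be the law on $\Lambda_i$ with weights proportional to $e^{-\pi\|u\|^2/M^2}$.

The index of $\Lambda_0$ in $\mathbb Z^N$ is the size of the image of $\sqrt NH$ modulo $2^{k/2}$. We have
$$\begin{pmatrix}1&1\\1&-1\end{pmatrix}=\begin{pmatrix}1&0\\1&-1\end{pmatrix}\begin{pmatrix}1&0\\0&2\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
Taking tensor powers, $\sqrt NH$ equals $\mathrm{diag}(2^{|x|})$ up to unimodular factors, where $|x|$ is the Hamming weight. Therefore
$$\log\det\Lambda_0=\sum_x\Big(\frac k2-|x|\Big)_+=\frac N2\,\mathbb E_x\Big||x|-\frac k2\Big|\le\frac{N\sqrt k}4.\tag{E.2}$$
Equivalently, $\det\Lambda_0\le D^{N/2}$.

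**Step 2: Half of the coordinates reveal little.** We claim that, for every $Q\subseteq\mathbb F_2^k$ with $|Q|\le N/2$ and every $a\in\mathbb Z^Q$,
$$\tfrac19\,\mathbb P_1(u_Q=a)\le\mathbb P_0(u_Q=a)\le9\,\mathbb P_1(u_Q=a).\tag{E.3}$$

Let $\Lambda_Q=\{u\in\Lambda_0:u_Q=0\}$. Its rank is $N-|Q|\ge N/2$. The group $\mathbb Z^{Q^c}/\Lambda_Q$ embeds in $\mathbb Z^N/\Lambda_0$, so $\det\Lambda_Q\le D^{N/2}$ by (E.2). For sublattices $\mathcal L\subseteq\Lambda_Q$, put
$$\Phi(\mathcal L)=\det\mathcal L\,/\,D^{\mathrm{rank}\,\mathcal L}.$$
The minimum of $\Phi$ is attained, because squared determinants are positive integers. Since $\Phi(\Lambda_Q)\le1=\Phi(\{0\})$, some minimizer is nonzero. Minimizers are primitive, and by (F1) the sum of two minimizers is a minimizer. This is the argument behind the canonical filtration of [7, 15].

For each $\alpha$, the diagonal isometry $u\mapsto(\chi_\alpha(x)u_x)_x$ permutes the coordinates of $Hu$. It therefore preserves $\Lambda_Q$. Summing the images of a nonzero minimizer under all these isometries gives a nonzero minimizer $\mathcal L$ that is invariant under them. These isometries span the space of diagonal matrices. Hence the span of $\mathcal L$ is a coordinate subspace $\mathbb R^J$, with $J$ nonempty and disjoint from $Q$.

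By (F2) and the minimality of $\Phi(\mathcal L)$, every sublattice of $\mathcal L^*$ of rank $j$ has determinant at least $D^{-j}$. Applying (F4) to $D\mathcal L^*$ gives
$$\sum_{y\in\mathcal L^*\setminus\{0\}}e^{-\pi M^2\|y\|^2}\le\frac12.$$
By (F3), the masses $\omega(\mathcal L+v)$, $v\in\mathbb R^J$, are then within a factor $3$ of each other. This is the smoothing argument of [11].

Choose $x\in J$. The Gaussian weight factors over $J$ and $J^c$. So, for every $u\in\Lambda_0$,
$$\frac13\le\frac{\omega\big(u+\frac{\sqrt N}2e_x+\mathcal L\big)}{\omega(u+\mathcal L)}\le3.$$
Both $\mathcal L$ and $e_x$ vanish on $Q$. Sum over the cosets of $\mathcal L$ in $\{u\in\Lambda_0:u_Q=a\}$ and use (E.1). The two sets $\{u\in\Lambda_i:u_Q=a\}$, $i=0,1$, then have masses within a factor $3$ of each other. Summing over $a$ gives the same for $\Lambda_0$ and $\Lambda_1$, and (E.3) follows.

**Step 3: Zeros and tails.** The set $\{u\in\Lambda_0:u_x=a\}$ is either empty or a translate of $\{u\in\Lambda_0:u_x=0\}$. By (F3),
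$$\mathbb P_0(u_x=a)\le e^{-\pi a^2/M^2}\,\mathbb P_0(u_x=0).\tag{E.4}$$
Summing over $a\in\mathbb Z$ gives $\mathbb P_0(u_x=0)\ge1/(1+M)\ge1/(2M)$.

Under $\mathbb P_0$, the vectors $Hu$ and $u$ have the same law. So the number of zeros of $Hu$ has mean at least $N/(2M)$. As this number is at most $N$,
$$\mathbb P_0\big(Hu\text{ has at least }N/(4M)\text{ zeros}\big)\ge1/(4M).\tag{E.5}$$
Also, (E.4) and (E.3) with $|Q|=1$ give, for $i=0,1$,
$$\mathbb P_i(\|u\|_\infty>Mk)\le9N(1+\sqrt2M)\,e^{-\pi k^2/2}=o(1/M).\tag{E.6}$$

**Step 4: Boolean encoding.** Let $B=2^b$ with $8Mk\le B<16Mk$, and fix an order on $\mathbb F_2^b$. For large $k$ we have $B\le M^2$ and $M^5\le\sqrt N$.

If $|u_x|\le Mk$, let $S_x$ consist of the first $B/2+2u_x+1$ points of $\mathbb F_2^b$. Otherwise let $S_x=\{0\}$. In both cases $|S_x|$ is odd. Draw independent uniform shifts $z_x\in\mathbb F_2^b$, and define
$$G(x,y)=1-2\cdot\mathbf 1\{y\in S_x+z_x\}.$$
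For $(\alpha,\beta)\ne0$,
$$\hat G(\alpha,\beta)=-\frac2{NB}\sum_x\chi_\alpha(x)\chi_\beta(z_x)\sum_{y\in S_x}\chi_\beta(y).\tag{E.7}$$
In particular, if $\|u\|_\infty\le Mk$ and $\alpha\ne0$, then
$$\hat G(\alpha,0)=-\frac{4\,(Hu)_\alpha}{B\sqrt N}.\tag{E.8}$$

Let $\beta\ne0$ and condition on $u$. The outer sum in (E.7) is a sum of $N$ odd integers with independent uniform signs. By the Erdős–Littlewood–Offord inequality [3], it takes any given value with probability at most $\binom N{N/2}2^{-N}\le N^{-1/2}$. With $\kappa=2M^{-5}/(B\sqrt N)$, this gives
$$\mathbb P\big(|\hat G(\alpha,\beta)|<\kappa\big)\le3M^{-5}.$$
Put $t=\lfloor N/(8M)\rfloor$. By Markov's inequality, the probability that at least $t$ coefficients with $\beta\ne0$ have modulus below $\kappa$ is $O(BM^{-4})=o(1/M)$.

There are $NB-1$ nonzero frequencies. Combining the last bound with (E.5), (E.6) and (E.8) gives two statements.

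- **(H0)** Under $\mathbb P_0$, with probability at least $1/(5M)$, at most $NB-2t$ nonzero frequencies have a nonzero coefficient.
- **(H1)** Under $\mathbb P_1$, with probability $1-o(1/M)$, at least $NB-t$ nonzero frequencies have a coefficient of modulus at least $\kappa$. Here we use $|(Hu)_\alpha|\ge1/2$.

**Step 5: Adjusting the sparsity to $s$.** Let $\ell$ be a power of two with $2\log s\le\ell<4\log s$. Take $k$ to be the largest even integer with $NB\le\lfloor s/\ell\rfloor-1$. Increasing $k$ by two multiplies $NB$ by a bounded factor. Hence $s=O(\ell NB)$, $\ell=O(M)$ and $M=2^{O(\sqrt{\log s})}$.

Put $R=\lfloor s/\ell\rfloor-1-(NB-2t)$, so that $0\le R\le s$. Its expansion in base 4 writes $R$ as a sum of at most $3(\log_4s+1)\le\ell-1$ powers of four. For each term $4^j$, take the function
$$(-1)^{v_0+v_1v_2+\dots+v_{2j-1}v_{2j}}.$$
It has exactly $4^j$ nonzero coefficients, all at nonzero frequencies and of modulus $2^{-j}\ge s^{-1/2}$.

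Form a list of $\ell$ functions on disjoint sets of variables, consisting of $G$, these functions, and copies of the constant $1$. Let $F$ use $\log\ell$ further variables as an address, and output the value of the addressed function. We regard $F$ as a function on $\mathbb F_2^n$.

A coefficient $c$ at a nonzero frequency of a listed function produces $\ell$ coefficients of $F$, each of modulus $|c|/\ell$. All the frequencies produced in this way are distinct, and $F$ has at most $\ell$ other nonzero coefficients.

On the event in (H0), the sparsity of $F$ is at most $\ell(NB-2t+R+1)\le s$, so $F\in\mathcal B_s$.

On the event in (H1), at least $\ell(NB-t+R)\ge s+\ell(t-2)$ coefficients of $F$ have modulus at least $\min(\kappa,s^{-1/2})/\ell$. So the squared coefficients outside any set of $s$ frequencies sum to at least
$$2\gamma:=(t-2)\min(\kappa^2,1/s)/\ell\ \ge\ M^{-O(1)}.$$
By Cauchy–Schwarz, $\mathrm{cor}(F,\mathcal B_s)\le\sqrt{1-2\gamma}\le1-\gamma$.

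**Conclusion.** Take $C$ large enough that $\epsilon\le\gamma/16$. Suppose that an $\epsilon$-estimator for $\mathcal B_s$ uses $q$ queries. The median of $O(\log M)$ independent runs fails with probability at most $M^{-2}$, and uses $q'=O(q\log M)$ queries.

Apply Lemma D.1 with $\xi$ the truth table of $G$, $L=NB$ and $r=N/2$. For $n$ large enough, $\delta'=o(1/M)$. If
$$q'\le2^{-16}\gamma^2N/(B^2\epsilon^2),$$
we obtain an algorithm that reads at most $N/2$ values of $G$. By Step 5, it accepts with probability at least $(1-o(1))/(5M)$ under $\mathbb P_0$, and with probability $o(1/M)$ under $\mathbb P_1$.

Now fix its coins and the shifts $z_x$. Each value of $G$ is then a function of one coordinate of $u$. So the algorithm is a decision tree of depth at most $N/2$ in $u$, whose leaves are events $\{u_Q=a\}$. By (E.3), and after averaging over the coins and shifts, its acceptance probability under $\mathbb P_0$ is at most nine times that under $\mathbb P_1$. This is a contradiction for large $s$. Therefore
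$$q=\Omega\Big(\frac{\gamma^2N}{B^2\epsilon^2\log M}\Big)\ge\frac{s}{M^{O(1)}\epsilon^2}\ge2^{-C\sqrt{\log s}}\,\frac s{\epsilon^2}$$
for a large enough absolute constant $C$. ∎
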